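# SELECTING SMALL QUANTILES UNDER SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual way to select the populations with the smallest quantiles is to rank their sample quantiles. Pasupathy, Szechtman, and Yücesan (2010) found the exponential decay rate of this rule's error probability, using a convexity hypothesis in the continuous case. We determine how far other rules can improve that rate. Under the convexity hypothesis there is no finite limit. For any fixed allocation and any $M$ and $\varepsilon$, some rule retains a fraction $1-\varepsilon$ of the rate at every instance and, at one smooth instance, attains $M$ times the rate of the optimal allocation. For log-concave populations there is a sharp limit. With a fixed allocation and a common quantile level $\alpha\le 1/2$, the supremum of the improvement factor over instances and consistent rules is exactly $\alpha/((1-\alpha)\log^2(1-\alpha))$. This is about 2.08 for medians and about $1/\alpha$ for small $\alpha$. For two log-concave populations, the same constant bounds the gain of every consistent sequential procedure over the optimally allocated sample-quantile rule.

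## 1 INTRODUCTION

A ranking and selection procedure makes two decisions: how to divide the simulation budget, and how to turn the output into a selection. The large deviations approach of Glynn and Juneja (2004) optimizes the first decision with the second held fixed. When systems are compared by quantiles, the second decision is normally to rank the sample quantiles. Whether a sample quantile exceeds a given value depends only on how many observations do. If the distributions have a known shape, the positions of the observations may also be informative.

The closest work is that of Pasupathy, Szechtman, and Yücesan (2010), hereafter PSY, who derive the error rate of the sample-quantile rule and characterize its optimal allocation. Peng et al. (2021) and Shin, Broadie, and Zeevi (2022) develop sequential allocations for quantile selection. Zhang and Ong (2021) analyze an elimination procedure based on order statistics under a hazard rate assumption. For means, Degenne (2023), Goldberger (2026), and Li and Wan (2026) establish limits on attaining the optimal static rate adaptively.

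On the estimation side, Bahadur (1960) bounds the error rate of consistent estimators. Kester and Kallenberg (1986) show that maximum likelihood attains the bound in exponential families with a convex parameter space, and Shen (2001) obtains local optimality in more general spaces. Dümbgen and Rufibach (2009) show that, under smoothness and strict curvature, the log-concave maximum likelihood estimate of a distribution function agrees locally with the empirical one up to $o_p(n^{-1/2})$. Kim, Guntuboyina, and Samworth (2018) show that the estimate adapts to log-linear densities. To our knowledge, the value of a shape constraint for the error rate of quantile selection has not been determined.

We determine it for two constraints. Under PSY's own hypothesis, the possible gain is unbounded (Proposition 7). Under log-concavity, one rule strictly improves every finite rate, and we find the exact supremum of the gain over all consistent rules (Proposition 8). Section 2 defines the problem. Sections 3 and 4 treat a single population under each constraint. Section 5 gives the selection results and an extension to sequential sampling.

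## 2 PROBLEM DEFINITION

Fix $1\le m<d$ and levels $\alpha_1,\dots,\alpha_d\in(0,1)$. Population $k$ has density $f_k$, distribution function $F_k$, and a unique point $q_k$ with $F_k(q_k)=\alpha_k$. An *instance* is a choice of populations whose $m$th and $(m+1)$st smallest quantiles differ. Let $\mathscr A$ index the $m$ smallest quantiles and $\mathscr B$ the others.

An *allocation* $\mathbf p$ has positive entries summing to one. Given a budget $n$, we draw $n_k=\lfloor np_k\rfloor$ observations from population $k$, all independently. A *rule* maps the data to a set of $m$ indices, and $IS$ is the event that this set is not $\mathscr A$. The *rate* of the rule at an instance is $\liminf_n -n^{-1}\log P(IS)$. The rule is *consistent* on a class if $P(IS)\to0$ at every instance from that class.

Write $D(h\|f)=\int h\log(h/f)$ and $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. Define

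$$I_k(x)=\mathrm{kl}(\alpha_k,F_k(x)),\qquad G_{ij}(p_i,p_j)=\inf_{q_i\le x\le q_j}\{p_iI_i(x)+p_jI_j(x)\},$$

$$G(\mathbf p)=\min_{i\in\mathscr A,\,j\in\mathscr B}G_{ij}(p_i,p_j),\qquad G^*=\sup_{\mathbf p}G(\mathbf p). \tag{1}$$

Each $I_k$ is continuous as a map into $[0,\infty]$, and $G(\mathbf p)>0$.

Call population $k$ *regular* if $f_k$ has a bounded derivative and $I_k$ is twice differentiable with $\inf I_k''>0$. These are the hypotheses of Proposition 1 of PSY, whose function $g_k(t)$ equals $\theta t-I_k(t)$. PSY show that the sample-quantile rule then has rate $G(\mathbf p)$. We consider two classes:

- $\mathscr C$, the populations for which $I_k$ is convex, which include all regular populations;
- $\mathscr L$, the populations with a log-concave density.

Section 4 shows that $\mathscr L\subset\mathscr C$. We will use two standard arguments repeatedly.

**Proposition 1.** *Let $R_k:\mathbb R\to[0,\infty]$ vanish at $q_k$ and be monotone on each side of $q_k$. Let $T_k$ be computed from sample $k$, and suppose that*

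$$\limsup n_k^{-1}\log P(R_k(T_k)\ge z)\le -z\quad\text{for all }z>0.$$

*Then selecting the $m$ smallest $T_k$ has rate at least the value of $G(\mathbf p)$ obtained by replacing each $I_k$ with $R_k$.*

*Proof.* Let $t>0$ be finite and at most that value. On $IS$, we have $T_i\ge T_j$ for some $i\in\mathscr A$ and $j\in\mathscr B$. If $x$ is the point of $[q_i,q_j]$ nearest to $T_i$, then $R_i(x)\le R_i(T_i)$ and $R_j(x)\le R_j(T_j)$. Hence $p_iR_i(T_i)+p_jR_j(T_j)\ge t$. For any $N$, this implies one of the events

$$\{p_iR_i(T_i)\ge (l-1)t/N,\ \ p_jR_j(T_j)\ge (N-l)t/N\},\qquad l=1,\dots,N.$$

By independence, each has probability at most $\exp(-nt(N-1)/N+o(n))$. Let $N\to\infty$. □

The next bound is the change of measure of Bahadur (1960); see Kaufmann, Cappé, and Garivier (2016) for its sequential form. A *sequential procedure* takes at most $n$ observations and may use past data to choose which population to sample.

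**Proposition 2.** *Let $(f_k)$ and $(h_k)$ be instances from one class with different correct selections. At $(f_k)$, a rule consistent on that class has rate at most $\sum_kp_kD(h_k\|f_k)$. A consistent sequential procedure has rate at most $\max_kD(h_k\|f_k)$.*

*Proof.* Let $N_k$ be the number of observations from population $k$, and let $V$ be the event that the selection is correct for $(h_k)$. The chain rule and the data processing inequality give

$$\sum_kE_h[N_k]D(h_k\|f_k)\ge \mathrm{kl}(P_h(V),P_f(V))\ge -P_h(V)\log P_f(IS)-\log2.$$

Divide by $n$ and use $P_h(V)\to1$. □

## 3 CONVEX CASE

In this section and the next, we drop the population index and write $n$ for the sample size. Let $\mathbb F_n$ be the empirical distribution function and $\hat q_n=X_{\lceil\alpha n\rceil:n}$ the sample quantile. For $z>0$, the set $\{I\ge z\}$ has the form $(-\infty,y_-]\cup[y_+,\infty)$, where $I(y_\pm)=z$. Chernoff's bound for binomial counts gives

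$$P(\hat q_n\le y_-)\le e^{-nz},\qquad P(\hat q_n\ge y_+)\le e^{-nz}. \tag{2}$$

If $F(1)=\alpha+\Delta$, the sample quantile exceeds 1 at an exponential rate of order $\Delta^2$. Convexity can raise this to order $\Delta$. The reason is that a sharp concentration of mass just below 1, preceded by substantial mass further left, is incompatible with a convex $I$ that is still decreasing at 1.

**Proposition 3.** *Let $0<\varepsilon<1$. For every sufficiently small $\Delta>0$ there are an estimator $\tilde q_n$ and a regular distribution $F^\circ$ with the following properties.*

*(a) For every population in $\mathscr C$ and every $z>0$, we have $P(I(\tilde q_n)\ge z)\le3e^{-(1-\varepsilon)nz}$.*

*(b) $F^\circ(0)=\alpha$ and $F^\circ(1)=\alpha+\Delta$, and under $F^\circ$ we have $P(\tilde q_n>1)\le2e^{-n\Delta/24}$.*

*Proof.* Choose $\gamma\in(0,\alpha/2)$ so that

$$\mathrm{kl}(\alpha-\gamma,u)\ge(1-\varepsilon)\,\mathrm{kl}(\alpha,u),\qquad 0\le u\le\alpha/2. \tag{3}$$

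This is possible because convexity in the first argument gives

$$\mathrm{kl}(\alpha-\gamma,u)\ge \mathrm{kl}(\alpha,u)-\gamma\log\frac{\alpha(1-u)}{u(1-\alpha)},$$

and the ratio of this logarithm to $\mathrm{kl}(\alpha,u)$ is bounded on $(0,\alpha/2]$.

Let $\Delta\le\min\{\gamma^2,(1-\alpha)/3\}$ and $K=\mathrm{kl}(\alpha,\alpha/2)$. Choose $\delta\in(0,1)$ so small that $r_0=\sqrt{\delta K/2}$ satisfies $r_0<\Delta/2$ and $\mathrm{kl}(\Delta/2,r_0)\ge K$. Define

$$E=\{\mathbb F_n(0)\ge\alpha-\gamma,\ \ \mathbb F_n(1)-\mathbb F_n(1-\delta)\ge\Delta/2\}.$$

Set $\tilde q_n=\min\{\hat q_n,1\}$ on $E$, and $\tilde q_n=\hat q_n$ otherwise.

We claim that every population in $\mathscr C$ with $F(1)<\alpha$ satisfies

$$P(E)\le e^{-(1-\varepsilon)nI(1)}. \tag{4}$$

If $F(0)\le\alpha/2$, this follows from Chernoff's bound for $\mathbb F_n(0)$, inequality (3), and $I(0)\ge I(1)$. Otherwise $I(1)\le I(0)\le K$, and $r=F(1)-F(1-\delta)$ satisfies

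$$2r^2\le \mathrm{kl}(\alpha,\alpha-r)\le I(1-\delta)-I(1)\le\delta K.$$

These three steps use Pinsker's inequality, the convexity of $\mathrm{kl}(\alpha,\cdot)$, and the convexity of $I$, respectively. Thus $r\le r_0$. Chernoff's bound for the second condition in $E$ now gives $P(E)\le e^{-nK}$, which proves (4).

The event $\tilde q_n\ge y_+$ implies $\hat q_n\ge y_+$. The event $\tilde q_n\le y_-$ implies either that $\hat q_n\le y_-$, or that $E$ occurs and $1\le y_-$. When $1\le y_-$, we have $F(1)<\alpha$ and $I(1)\ge z$. Part (a) follows from (2) and (4).

For (b), let $\Psi:\mathbb R\to(0,1)$ be the inverse of $u\mapsto\operatorname{sign}(u-\alpha)\sqrt{\mathrm{kl}(\alpha,u)}$. This map is smooth with positive derivative, and so is $\Psi$. The relations

$$\Psi(z)(1-\Psi(z))\le e^{-z^2},\qquad \Psi'(z)=\frac{2z\Psi(z)(1-\Psi(z))}{\Psi(z)-\alpha}\quad(z\ne0)$$

show that $\Psi'$ and $\Psi''$ are bounded.

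Choose $b>0$ with $\Psi(b)\le\alpha+\Delta/4$. Let $w(t)=bt$ for $t\le1-\delta$, and let $w''$ be a smooth nonnegative bump supported in $(1-\delta,1)$, scaled so that $\Psi(w(1))=\alpha+\Delta$. Put $F^\circ=\Psi\circ w$. Its density has a bounded derivative. Its rate function is $w^2$, and $(w^2)''=2(w')^2+2ww''\ge2b^2$. Hence $F^\circ$ is regular.

Under $F^\circ$, the interval $(1-\delta,1]$ has mass at least $3\Delta/4$. Hoeffding's inequality and the multiplicative Chernoff bound give

$$P(\tilde q_n>1)\le P(E^c)\le e^{-2n\gamma^2}+e^{-n\Delta/24}\le2e^{-n\Delta/24}.\qquad\square$$

## 4 LOG-CONCAVE CASE

Let $f$ be log-concave. Then $f$ is bounded, has exponentially decaying tails, and is positive and continuous on $\{0<F<1\}$. On that interval $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing, so $F$ and $1-F$ are log-concave (Dümbgen and Rufibach 2009, Lemmas A.1 and A.2).

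For $0<F(x)<1$, define the reweighted density

$$f^x(t)=f(t)\left(\frac{\alpha}{F(x)}1\{t\le x\}+\frac{1-\alpha}{1-F(x)}1\{t>x\}\right).$$

Its quantile is $x$, and $D(f^x\|f)=I(x)$. If $Q$ is its distribution function, the derivative of $\mathrm{kl}(\alpha,Q(t))$ is

$$-\frac{f}{F}\cdot\frac{\alpha-Q}{1-Q}\quad(t<x),\qquad\qquad \frac{f}{1-F}\cdot\frac{Q-\alpha}{Q}\quad(t>x).$$

This derivative is nondecreasing, so $f^x\in\mathscr C$. Taking $x=q$ shows that $\mathscr L\subset\mathscr C$. For $x\ne q$, however, $f^x$ jumps inside its support and is not log-concave.

We therefore consider the cost of moving the quantile within $\mathscr L$. Write $q(h)$ for the $\alpha$-quantile of $h$, and set

$$J(x)=\begin{cases}\inf\{D(h\|f):h\in\mathscr L,\ q(h)\le x\},&x\le q,\\ \inf\{D(h\|f):h\in\mathscr L,\ q(h)\ge x\},&x\ge q.\end{cases}$$

The function $J$ vanishes at $q$ and is monotone on each side of $q$. Define

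$$c(\alpha)=\frac{\alpha}{(1-\alpha)\log^2(1-\alpha)}.$$

**Proposition 4.** *For every log-concave $f$,*

$$J(x)\le c(\alpha)I(x)\quad(x\le q),\qquad J(x)\le c(1-\alpha)I(x)\quad(x\ge q).$$

*Moreover, $J\ge I+\rho$ for a function $\rho\ge0$ that, on $\{0<F<1\}$, is continuous and vanishes only at $q$.*

*Proof.* If $F(x)\in\{0,1\}$, then $I(x)=J(x)=\infty$, and we set $\rho(x)=0$. Suppose that $0<F(x)<1$. Reflection exchanges $\alpha$ with $1-\alpha$, so it suffices to treat $x\le q$.

Put $a=-\log(1-\alpha)$, and define $s\in(0,1]$ by $F(x)=1-e^{-as}$. We use the proportional hazards alternative of Lehmann (1953),

$$h=s^{-1}(1-F)^{1/s-1}f.$$

It is log-concave because $1/s-1\ge0$. Its survival function is $(1-F)^{1/s}$, so $q(h)=x$. Under $h$, the variable $-\log(1-F(X))$ is exponential with mean $s$. Hence

$$D(h\|f)=\phi(s):=s-1-\log s,\qquad I(x)=\psi(s):=\mathrm{kl}(\alpha,1-e^{-as}).$$

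Neither expression depends on $f$. Both functions and their first derivatives vanish at $s=1$, and

$$\frac{\phi''(s)}{\psi''(s)}=\frac{s^{-2}}{\alpha a^2/(4\sinh^2(as/2))}=\frac1\alpha\left(\frac{\sinh(as/2)}{as/2}\right)^2.$$

This ratio increases from $1/\alpha$ to $c(\alpha)$ on $(0,1]$, since $4\sinh^2(a/2)=\alpha^2/(1-\alpha)$. Integrating twice from 1 yields

$$\frac1\alpha<\frac{\phi(s)}{\psi(s)}<c(\alpha)\quad(0<s<1),\qquad \lim_{s\uparrow1}\frac{\phi(s)}{\psi(s)}=c(\alpha). \tag{5}$$

This proves the upper bound.

For the lower bound, let $h\in\mathscr L$ have $q(h)\le x$ and distribution function $Q$. Since $Q(x)\ge\alpha\ge F(x)$,

$$D(h\|f)-D(h\|f^x)=Q(x)\log\frac{\alpha}{F(x)}+(1-Q(x))\log\frac{1-\alpha}{1-F(x)}\ge I(x)$$

whenever $D(h\|f)$ is finite. By Pinsker's inequality, $J(x)\ge I(x)+\rho(x)$, where

$$\rho(x)=\tfrac12\inf_{h\in\mathscr L}\|h-f^x\|_1^2.$$

The map $x\mapsto f^x$ is continuous in $L^1$, so $\rho$ is continuous. An $L^1$ limit of log-concave densities has a log-concave version (Cule and Samworth 2010). The jump of $f^x$ therefore gives $\rho(x)>0$ for $x\ne q$. □

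The exponential distribution is extremal.

**Proposition 5.** *Let $f(t)=e^{-t}1\{t\ge0\}$ and $\alpha\le1/2$, so that $q=a$. Then $J(as)=\phi(s)$ and $I(as)=\psi(s)$ for $0<s\le1$.*

*Proof.* Only $J(as)\ge\phi(s)$ remains to be shown. Let $h\in\mathscr L$ satisfy $q(h)\le as$ and $D(h\|f)<\infty$. Then $h$ is supported on $[0,\infty)$. Let $Q$ be its distribution function and $\mu$ its mean.

We use a classical argument from reliability theory (Barlow and Proschan 1975). The function $\Lambda=-\log(1-Q)$ is convex with $\Lambda(0)=0$, and $\Lambda(X)$ has mean one under $h$. Since $a<1$, convexity and Jensen's inequality give $\Lambda(a\mu)\le a\Lambda(\mu)\le a$. Thus $a\mu\le q(h)$, and so $\mu\le s$. If $e_\mu$ is the exponential density with mean $\mu$, then

$$D(h\|f)=D(h\|e_\mu)+\phi(\mu)\ge\phi(s).\qquad\square$$

We also need an estimator that attains $J$. Let $\hat f_n$ maximize the likelihood over $\mathscr L$. Theorems 2.1 and 2.2 of Dümbgen and Rufibach (2009) give the following facts for $n\ge2$. The maximizer exists, is unique, and vanishes outside $[X_{1:n},X_{n:n}]$. Its logarithm is piecewise linear on that interval. If $\log\hat f_n+v$ is concave there, then

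$$\int v\,d\mathbb F_n\le\int v\hat f_n. \tag{6}$$

The next proof follows the idea of Kester and Kallenberg (1986), with a bracketing argument to handle the infinite dimension. Its first inequality is also used by Kim, Guntuboyina, and Samworth (2018).

**Proposition 6.** *If $f$ is log-concave and $z>0$, then $\limsup n^{-1}\log P(J(q(\hat f_n))\ge z)\le-z$.*

*Proof.* Let $L=\sum_l\log(\hat f_n(X_l)/f(X_l))$. Taking $v=\log(f/\hat f_n)$ in (6) gives

$$L/n\ge D(\hat f_n\|f)\ge J(q(\hat f_n)).$$

It remains to bound $P(L\ge nz)$.

We first bound the maximum $S=\hat f_n(x_0)$ of the estimate in terms of the sample range $W$. If $\hat f_n(x)=Se^{-u}$, log-concavity gives

$$1\ge S|x-x_0|\int_0^1e^{-ut}dt\ge\frac{S|x-x_0|}{1+u}.$$

Thus $\log\hat f_n(x)\le\log S+1-S|x-x_0|$. Average over the sample and compare with the uniform density on its range. Since $\sum_l|X_l-x_0|\ge W$, we obtain $-\log W\le\log S+1-SW/n$. The inequality $1+\log y\le2\sqrt y$ then gives $SW\le4n^2$.

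Let $\Omega_n=\{W\ge1/n,\ \max_l|X_l|\le n^2\}$. For positive constants $C_1,C_2$ depending on $f$,

$$P(\Omega_n^c)\le(2\|f\|_\infty/n)^{n-1}+C_1ne^{-C_2n^2},$$

which decays faster than any exponential. On $\Omega_n$, the estimate is supported in $[-n^2,n^2]$ and bounded by $4n^3$.

Put $y_r=n^{-3}(1+n^{-1/2})^r$, and let $N$ be the first index with $y_N\ge4n^3$. Then $N=O(\sqrt n\log n)$ and $y_N\le8n^3$. Each set $\{\hat f_n>y_r\}$ is an interval or empty. Round its endpoints outward to the grid $n^{-4}\mathbb Z$, and call the resulting closed set $U_r$. On $\Omega_n$, the function

$$u=y_01_{[-n^2,n^2]}+\sum_{r=0}^{N-1}(y_{r+1}-y_r)1_{U_r}$$

dominates $\hat f_n$. Before the rounding it is at most $y_0+(1+n^{-1/2})\hat f_n$, and the rounding adds at most $2n^{-4}y_N$ to its integral. Therefore $\int u\le1+n^{-1/2}+18/n$.

The functions $u$ that can arise form a deterministic set of size at most $((2n^6+1)^2+1)^N=e^{o(n)}$. For each of them, Markov's inequality gives

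$$P\Big(\prod_l\frac{u(X_l)}{f(X_l)}\ge e^{nz}\Big)\le e^{-nz}\Big(\int u\Big)^n\le e^{-nz+\sqrt n+18}.$$

A union bound completes the proof. □

## 5 QUANTILE SELECTION

We now return to $d$ populations. First, PSY's hypotheses place no finite limit on the improvement, even if almost no loss is allowed at any other instance.

**Proposition 7.** *Fix an allocation $\mathbf p$, $\varepsilon\in(0,1)$, and $M<\infty$. Some rule has rate at least $(1-\varepsilon)G(\mathbf p)$ at every instance from $\mathscr C$, and rate at least $MG^*$ at an instance of regular populations with $0<G^*<\infty$.*

*Proof.* Use the estimator of Proposition 3 for population 1 and sample quantiles for the others, and select the $m$ smallest estimates. The first assertion follows from (2), Proposition 3(a), and Proposition 1 with $R_k=(1-\varepsilon)I_k$.

Let $F_1=F^\circ$, and choose $x_1>1$ with $F^\circ(x_1)=\alpha_1+2\Delta$. Set $q_k=0$ for $2\le k\le m$ and $q_k=x_1$ for $k>m$. For $k\ge2$, let $F_k(t)=\Psi_k((t-q_k)/\sigma)$, where $\Psi_k$ is the function $\Psi$ for level $\alpha_k$. These populations are regular, with $I_k(t)=(t-q_k)^2/\sigma^2$.

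The selection is correct if the estimates in $\mathscr A$ are at most 1 and those in $\mathscr B$ exceed 1. For small $\sigma$, the rate is therefore at least $p_1\Delta/24$. Taking $x=x_1$ in $G_{1d}$ gives

$$G^*\le\mathrm{kl}(\alpha_1,\alpha_1+2\Delta)=O(\Delta^2).$$

The ratio exceeds $M$ when $\Delta$ is small. □

For log-concave instances, define $H_{ij}$, $H(\mathbf p)$, and $H^*$ as in (1), with $J_k$ in place of $I_k$. Let

$$\kappa=\max_k\,c(\min\{\alpha_k,1-\alpha_k\}).$$

For $\alpha\le1/2$, we have $c(\alpha)\ge c(1-\alpha)$. Indeed, this is equivalent to $-\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\ge0$, and the left side is concave on $[0,1/2]$ and vanishes at both ends. Proposition 4 thus gives $J_k\le\kappa I_k$ for every $k$.

**Proposition 8.** *Fix an allocation $\mathbf p$, and consider log-concave instances.*

*(a) Selecting the $m$ smallest quantiles of the log-concave maximum likelihood estimates has rate $H(\mathbf p)$ at every instance. No rule consistent on $\mathscr L$ has a larger rate at any instance.*

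*(b) Whenever $G(\mathbf p)<\infty$,*

$$G(\mathbf p)<H(\mathbf p)\le\kappa\,G(\mathbf p).$$

*(c) For every $d$, $m$, and choice of levels, the suprema of $H(\mathbf p)/G(\mathbf p)$ and $H^*/G^*$ over instances with finite rates both equal $\kappa$.*

*Proof.* (a) Propositions 1 and 6 show that the rate is at least $H(\mathbf p)$. Since $H(\mathbf p)\ge G(\mathbf p)>0$, the rule is consistent on $\mathscr L$.

For the converse, assume $H(\mathbf p)<\infty$ and let $\eta>0$. Choose $i\in\mathscr A$, $j\in\mathscr B$, and log-concave $h_i,h_j$ such that the $\alpha_i$-quantile of $h_i$ is at least the $\alpha_j$-quantile of $h_j$ and

$$p_iD(h_i\|f_i)+p_jD(h_j\|f_j)<H(\mathbf p)+\eta.$$

Set $h_k=f_k$ for the other indices.

To remove ties, delete a small lower tail of $h_i$ and a small upper tail of every other $h_k$, and renormalize. This preserves log-concavity and moves each quantile continuously and strictly, upward for $i$ and downward for the others. By dominated convergence, the divergences change arbitrarily little. We can thus make all quantiles distinct, with that of $i$ above that of $j$. The correct selection is then not $\mathscr A$. Apply Proposition 2 and let $\eta\downarrow0$.

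(b) The upper bound follows from $J_k\le\kappa I_k$. If $G_{ij}=\infty$, then $H_{ij}=\infty$. If $G_{ij}<\infty$, consider

$$p_i(I_i+\rho_i)+p_j(I_j+\rho_j).$$

This function is continuous from $[q_i,q_j]$ into $[0,\infty]$, so it attains a finite minimum. The minimizer differs from at least one of $q_i$ and $q_j$, so $\rho_i$ or $\rho_j$ is positive there. Hence $H_{ij}>G_{ij}$. There are finitely many pairs, so $H(\mathbf p)>G(\mathbf p)$.

(c) Let $k$ attain the maximum defining $\kappa$. Reflecting all populations replaces each $\alpha_l$ by $1-\alpha_l$ and $m$ by $d-m$, and preserves $G$ and $H$. We may therefore assume $\alpha_k\le1/2$.

Define $a,\phi,\psi$ at level $\alpha_k$, and fix $s\in(0,1)$. Let population $k$ be standard exponential, with quantile $a<1$. Let the others be normal with variance $\sigma^2$, with $m$ of them having quantile $as$ and the rest having quantile 2. Then $k\in\mathscr B$. Taking $x=as$ in $G_{ik}$ gives

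$$G(\mathbf p)\le p_k\psi(s),\qquad G^*\le\psi(s). \tag{7}$$

As $\sigma\downarrow0$, each normal rate function tends to infinity uniformly outside any neighborhood of its quantile. Thus $H_{ij}\to\infty$ for $j\ne k$. For $0<\eta<1-s$, monotonicity and Proposition 5 give

$$H_{ik}\ge\min\{p_k\phi(s+\eta),\ p_iI_i(a(s+\eta))\}.$$

It follows that $\liminf_{\sigma\downarrow0}H(\mathbf p)\ge p_k\phi(s)$. This holds for every allocation, so also $\liminf_{\sigma\downarrow0}H^*\ge\phi(s)$. Compare with (7), let $s\uparrow1$, and use (5). □

For a common level, $\kappa$ equals $1/\log^22\approx2.081$ at the median, about $20.004$ at levels $0.05$ and $0.95$, and about $100.001$ at levels $0.01$ and $0.99$.

The gains in Propositions 7 and 8 have different sources. At a log-concave instance, knowing only that the rate functions are convex gives no gain at all.

**Proposition 9.** *At a log-concave instance, every rule with allocation $\mathbf p$ that is consistent on $\mathscr C$ has rate at most $G(\mathbf p)$. The sample-quantile rule has rate exactly $G(\mathbf p)$.*

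*Proof.* Suppose that $G(\mathbf p)$ is finite and is attained by the pair $(i,j)$ at the point $x$. Choose distinct points $x_1,\dots,x_d$, with $x_i>x_j$ both close to $x$ and every other $x_k$ close to $q_k$. The densities $f_k^{x_k}$ form an instance from $\mathscr C$ whose correct selection is not $\mathscr A$. Proposition 2 bounds the rate by $\sum_kp_kI_k(x_k)$, which can be made arbitrarily close to $G(\mathbf p)$.

By (2) and Proposition 1, the sample-quantile rule has rate at least $G(\mathbf p)$ throughout $\mathscr C$. In particular, it is consistent there. □

### 5.1 Sequential sampling

The constant $\kappa$ also limits procedures that adapt their allocation. Let

$$G^{\rm pair}=\min_{i\in\mathscr A,\,j\in\mathscr B}\ \sup_{0<t<1}G_{ij}(t,1-t)$$

be the optimal sample-quantile rate for the hardest pair alone. For $d=2$, it equals $G^*$.

**Proposition 10.** *At every log-concave instance, a sequential procedure consistent on $\mathscr L$ has rate at most $\kappa G^{\rm pair}$. The constant cannot be lowered for any $d$, $m$, or choice of levels.*

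*Proof.* Assume $G^{\rm pair}<\infty$, and take a minimizing pair. The points of $[q_i,q_j]$ where $I_i$ and $I_j$ are both finite form a nonempty interval. On it, $I_i-I_j$ is continuous, negative near the left end, and positive near the right end. Hence $I_i(x)=I_j(x)=v<\infty$ for some $x\in(q_i,q_j)$.

At this point $I_i'(x)>0>I_j'(x)$, so $tI_i'(x)+(1-t)I_j'(x)=0$ for some $t\in(0,1)$. Convexity gives $v=G_{ij}(t,1-t)\le G^{\rm pair}$. By Proposition 4, both $J_i(x)$ and $J_j(x)$ are at most $\kappa v$. For any $\eta>0$, the construction in Proposition 8(a) now gives a log-concave instance with a different correct selection and all divergences below $\kappa v+\eta$. Proposition 2 proves the bound.

In the instances of Proposition 8(c), $G^{\rm pair}\le\psi(s)$. The maximum likelihood rule with $p_k$ close to one and $\sigma$ small has rate at least $\phi(s)-\eta$. Sharpness follows from (5). □

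## 6 CONCLUDING REMARKS

The hypotheses under which PSY derive the sample-quantile rate do not make that rate optimal within any constant factor. Under log-concavity, the supremum of the improvement is exactly $\kappa$, and it is approached by instances containing an exponential population or its reflection.

The rule in Proposition 7 is built for one instance and is not a practical proposal. The maximum likelihood rule needs no tuning, but Proposition 9 shows that any rule sharing its gain is inconsistent at some instance outside $\mathscr L$. All the comparisons concern exponential rates with $d$ fixed. For $d>2$, the sequential bound is relative to the hardest pair, and we have not determined the sharp sequential factor relative to $G^*$.
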